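\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\nref}{n_{\mathrm{ref}}}
\newcommand{\nker}{n_{\mathrm{ker}}}

\title{The price of exactness in simulated tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated tempering splits into independent tours, but these tours are not draws from the target. We determine the cost of exact draws, on an arbitrary state space, given black-box reversible kernels with spectral gap $\gamma$ along the tempering path. Suppose the likelihood is at most $1$, with mean at least $e^{-B}$ and median at least $e^{-R}$ under the reference, where $1\le B\le R\le e^B$. Rejection sampling may then need $e^B$ draws. We give an exact sampler that needs no normalizing constants and no tuning, and makes $O(\gamma^{-1}B\log(eR/B))$ calls on average. If the normalizing constants are known within a factor of two on a suitable grid, $O(\Lambda^2/\gamma)$ calls suffice, where $\Lambda\ge1$ is the tempering barrier. Both bounds are optimal unless $1/\gamma$ is exponentially large, and the second is optimal for every target. In the second setting, error $\varepsilon$ costs only $O((\Lambda+\log(1/\varepsilon))/\gamma)$, so exactness costs an extra factor of $\Lambda$. The upper bounds come from a tempering chain that remains exact when its normalizing constants are random estimates, and this chain also handles multimodal targets. The lower bounds come from analytic continuation in the spectral gap.
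\end{abstract}

\section{Introduction}

Regenerative Markov chain Monte Carlo (MCMC) cuts a chain into independent tours. \citet{biron2023} showed that Simulated Tempering (ST) makes this automatic. The user supplies a sampler for a reference distribution, a log-likelihood, and a kernel for each temperature. In an idealized model of the kernels, their tuned algorithm spends order $\Lambda^2$ steps per effective draw, where $\Lambda$ is the \emph{tempering barrier} of the problem. Two questions follow. Can the same inputs produce draws that are exactly independent and exactly distributed according to the target? And could any such method cost less than $\Lambda^2$?

The first question meets two obstacles. General methods for turning tours into exact draws have infinite expected running time \citep{blanchet2005,flegal2012} or require uniform ergodicity \citep{lee2014}. In addition, ST needs normalizing constants, which have to be estimated. An estimate is occasionally far off, and an exact sampler cannot ignore an event because it is rare. On finite spaces, rare errors can be repaired by enumerating all states. \citet{gobel2024} do this, and they list continuous spaces as a direction that needs new ideas.

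This paper answers both questions when a lower bound $\gamma$ on the spectral gaps of the kernels is known. Its contributions are the following.
\begin{enumerate}
\item A version of ST that is exact although its normalizing constants are random estimates (Theorem~\ref{thm:main}). As a result, rapid mixing of ST and approximate normalizing constants together give exact draws in polynomial expected time, including for multimodal targets (Corollary~\ref{cor:counting}).
\item An exact sampler with no tuning phase. It reduces the cost $e^B$ of rejection sampling to $B/\gamma$ times a logarithmic factor. This is optimal, including the logarithmic factor (Theorem~\ref{thm:unknown}).
\item A lower bound of order $\Lambda^2$ for every target (Theorem~\ref{thm:lower}). It holds even if all normalizing constants are known and the kernels happen to mix in one step.
\item A separation between exact and approximate sampling. With known normalizing constants, the optimal exact cost has order $\Lambda^2/\gamma$, while error $e^{-\Lambda}$ costs $O(\Lambda/\gamma)$ (Theorem~\ref{thm:known}).
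\end{enumerate}
The upper bounds do not use an idealized model of the kernels. The lower bounds concern samplers that, like ST, inspect states only through the likelihood.

\section{Background}

\subsection{Simulated tempering}

Let $\pi_0$ be a reference distribution on a standard Borel space, and let $V$ be a measurable function with values in $[0,\infty)$. For $\beta\in[0,1]$ define
\[
Z(\beta):=\pi_0(e^{-\beta V}),\qquad \pi^{(\beta)}(dx):=\frac{e^{-\beta V(x)}\pi_0(dx)}{Z(\beta)},\qquad \bar V(\beta):=\pi^{(\beta)}(V).
\]
The target is $\pi:=\pi^{(1)}$. In a Bayesian model, $\pi_0$ is the prior and $e^{-V}$ is the likelihood divided by a known upper bound. The function $\bar V$ is non-increasing, and $-\log Z(\beta)=\int_0^\beta\bar V$. The tempering barrier of \citet{biron2023}, for their mean energy affinities, is
\[
\Lambda:=\frac12\int_0^1\pi^{(\beta)}\big(|V-\bar V(\beta)|\big)\,d\beta .
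\]
It is the length of the path $\beta\mapsto\pi^{(\beta)}$ in total variation.

For each $\beta$ we have a $\pi^{(\beta)}$-reversible kernel $K_\beta$. It has \emph{gap at least} $\gamma\in(0,1]$ if $\langle f,(I-K_\beta)f\rangle\ge\gamma\Var(f)$ for all $f\in L^2(\pi^{(\beta)})$.

Given a grid $0=\beta_0<\dots<\beta_N=1$, ST \citep{marinari1992,geyer1995} is a chain on pairs $(x,i)$ with invariant measure $W_ie^{-\beta_iV(x)}\pi_0(dx)$. The numbers $\log W_i$ are the \emph{affinities}. By \emph{ideal ST} we mean the following chain, with $W_i=1/Z(\beta_i)$. With probability $1/2$ it updates $x$ by $K_{\beta_i}$, or by a fresh draw from $\pi_0$ if $i=0$. Otherwise it makes a Metropolis move to $i+1$ or $i-1$, chosen with equal probability.

\subsection{Black-box samplers}

A \emph{problem} consists of $\pi_0$, $V$ and the kernels. A \emph{black-box sampler} is a randomized algorithm that makes two kinds of calls. A \emph{reference call} draws a state from $\pi_0$. A \emph{kernel call} draws from $K_\beta(x,\cdot)$, for any $\beta$ and any state $x$ obtained earlier. Each call uses fresh randomness. The sampler sees the value of $V$ at each state, may compute with real numbers, and finally outputs one of the states. Its \emph{cost} is its expected number of calls. ST, parallel tempering, annealed importance sampling and sequential Monte Carlo all interact with a problem in this way.

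A sampler is \emph{exact} on a class of problems if, on each of them, it stops almost surely and its output has law $\pi$. We write $\Cost$ of a class for the infimum, over exact samplers, of the worst cost on that class. We study two classes. In both, every kernel has gap at least $\gamma$.
\begin{itemize}
\item In $\cK(\mu,\gamma)$, the law of $V$ under $\pi_0$ is $\mu$. The sampler therefore \emph{knows} every $Z(\beta)$, and $\Lambda$.
\item In $\cU(B,R,\gamma)$, the normalizing constants are \emph{unknown}. We require only that
\[
Z(1)\ge e^{-B},\qquad \pi_0(V\le R)\ge\tfrac12 .
\]
Throughout, $1\le B\le R\le e^B$ and $\ell:=\log(eR/B)$. Thus $1\le\ell\le2B$.
\end{itemize}
The constants in $O(\cdot)$ are absolute.

\section{Methodology}\label{sec:method}

\subsection{Branching tours}\label{sec:branch}

We first need a device that extracts one exact draw from a tour. Let $m$ be a finite measure and $P$ a sub-Markov kernel such that $m(ds)P(s,ds')$ is symmetric. A call to $P$ from $s$ \emph{dies} with probability $\kappa(s):=1-P1(s)$ and otherwise returns a state.

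A \emph{branching tour} with parameter $q$ is a tree of states grown from a root. Each vertex is independently a \emph{fork} with probability $q$. A fork makes two independent calls to $P$, and any other vertex makes one. The states returned are its children. If the finished tree has $k$ forks, the tour returns the state of each fork with probability $1/(k+2)$. With the remaining probability $2/(k+2)$ it returns nothing.

\begin{lemma}\label{lem:branch}
Suppose $\langle f,(I-P)f\rangle_m\ge g\|f\|_m^2$ for all $f\in L^2(m)$, where $0<g\le1$, and let $0<q\le g/2$. Integrate the root against the measure $\kappa m$. Then the tree is almost surely finite, and the returned state has distribution $(q/3)m$. If a call from $s$ has expected cost $\chi(s)$, the expected total cost is at most $2\|1\|_m\|\chi\|_m$.
\end{lemma}

A tree with $k$ forks has $k+2$ ends, namely the entrance and $k+1$ deaths. By reversibility it could have been grown from any of them, and the factor $1/(k+2)$ removes this multiplicity. All proofs are in Appendix~\ref{app:proofs}.

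\subsection{Simulated tempering with random affinities}\label{sec:random}

We work with a general ladder $\pi_i=L_i\pi_0/Z_i$, $1\le i\le N$. The functions $L_i>0$ can be evaluated, the constants $Z_i$ are unknown, and $K_i$ is $\pi_i$-reversible. For ST, $L_i=e^{-\beta_iV}$. For $u=(u_1,\dots,u_N)$ with $u_i\in L^2(\pi_i)$, set $u_0:=0$ and
\[
\cD(u):=\sum_{i=1}^N\Big[\langle u_i,(I-K_i)u_i\rangle_{\pi_i}+\int(u_i-u_{i-1})^2\,d(\pi_i\wedge\pi_{i-1})\Big].
\]

\begin{assumption}\label{as:mix}
For a known $C\ge1$, we have $\pi_j(u_j^2)\le C\,\cD(u)$ for all $u$ and $j$.
\end{assumption}

\begin{assumption}\label{as:est}
We can draw independent copies of a random vector $W\in(0,\infty)^N$, with law $Q$, such that $U_i:=Z_iW_i$ satisfies
\[
\max_i\E[U_i^2]\le4,\qquad \Pr\big(\min_iU_i\ge\tfrac12\big)\ge\tfrac12 .
\]
\end{assumption}

One cannot simply fix a draw of $W$ and apply Lemma~\ref{lem:branch}. A bad draw can destroy the gap, and the tree can then be infinite. So we make $W$ part of the state. A Metropolis update of $W$ does not solve the problem, because it sticks when $W_i$ is too large. We use the smaller of two estimates instead. Either estimate can then be redrawn from its conditional law by rejection sampling, with the other as the envelope. A large estimate makes one step expensive, but it no longer reduces the gap.

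Put $h_i:=1$ for $i<N$ and $h_N:=N$. Define $H_0:=1$, $H_{N+1}:=0$, and
\[
H_i(x,W,W'):=h_i\min(W_i,W_i')L_i(x),\qquad 1\le i\le N.
\]

\begin{algo}\label{alg}
A \emph{step} from $(x,i,W)$ has three parts.
\begin{enumerate}
\item Draw $W'\sim Q$ repeatedly until one draw is accepted, each with probability $\min(1,W_i'/W_i)$.
\item With probability $1/4$ each, update $x$ by $K_i$, exchange $W$ and $W'$, propose level $j=i+1$, or propose level $j=i-1$. Accept a proposed level with probability $\min(1,H_j/H_i)$. If level $0$ is accepted, the step dies.
\item Discard $W'$.
\end{enumerate}
An \emph{attempt} draws $x\sim\pi_0$ and $W,W'\sim Q$. With probability $\min(1,H_1)$, it grows a branching tour from $(x,1,W)$, using this step and $q:=1/(512NC)$. Repeat attempts until one returns a state at level $N$, and output its $x$.
\end{algo}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mix} and~\ref{as:est}, Algorithm~\ref{alg} stops almost surely and its output has law $\pi_N$. The expected number of draws from $Q$ is at most $624/q=O(NC)$. The number of kernel and reference calls, apart from those made inside $Q$, is at most the number of draws from $Q$.
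\end{theorem}

Assumption~\ref{as:mix} does not require the kernels to move between modes.

\begin{proposition}\label{prop:C}
Assumption~\ref{as:mix} holds in each of the following cases.
\begin{enumerate}
\item[(a)] With $C=1/\Gamma$, if ideal ST has gap at least $\Gamma$.
\item[(b)] With $C=6N/(\delta\gamma)$, if $\delta,\gamma\in(0,1]$ and there is a countable partition into sets $A$ such that, for all $f$, all $A$ and all $1\le i\le j\le N$,
\[
\langle f,(I-K_i)f\rangle_{\pi_i}\ge\gamma\sum_A\pi_i(A)\Var_{\pi_i(\cdot|A)}(f),\qquad(\pi_{i-1}\wedge\pi_i)(A)\ge\delta\,\pi_j(A).
\]
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:counting}
Consider an ST grid that satisfies Assumption~\ref{as:mix}, with $Z(1)\ge e^{-B}$ and $B\ge1$. Suppose a randomized routine estimates all of $Z(\beta_1),\dots,Z(\beta_N)$ within a factor $3/2$, simultaneously, with probability at least $3/4$. Then an exact draw from $\pi$ takes, on average, $O(NC)$ calls and $O(NCB)$ runs of the routine.
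\end{corollary}

\subsection{A sampler without tuning}\label{sec:free}

For $\cU(B,R,\gamma)$, we apply Algorithm~\ref{alg} with $N=1$ to entire annealing trajectories. Let $V':=\min(V,R)$. Define a kernel $K'_\beta$ as follows. From $x$, move by $K_\beta$ with probability $\frac14e^{-\beta(V(x)-V'(x))}$, draw from $\pi_0$ with probability $\frac14e^{-\beta(R-V'(x))}$, and otherwise stay. Use the deterministic schedule
\[
\beta_0:=0,\qquad\beta_k:=\min\Big\{1,\ \beta_{k-1}+\frac1{40}\max\Big(\frac1R,\frac{\beta_{k-1}}{20B}\Big)\Big\},
\]
stopped at the first $T$ with $\beta_T=1$. Put $M_k:=(K'_{\beta_k})^{\lceil40/\gamma\rceil}$.

Let $F$ be the law of the forward trajectory $x_0\sim\pi_0$, $x_k\sim M_k(x_{k-1},\cdot)$. Its annealed importance weight \citep{neal2001} is
\[
w:=\exp\Big(-\sum_{k=1}^T(\beta_k-\beta_{k-1})V'(x_{k-1})\Big).
\]
Under the law $G\propto wF$, the endpoint $x_T$ has law $\pi'\propto e^{-V'}\pi_0$, and the trajectory runs backwards by $x_{k-1}\sim M_k(x_k,\cdot)$. We run Algorithm~\ref{alg} with the following inputs.
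\begin{itemize}
\item The reference is $F$ and $L_1=w$, so the top level is $G$.
\item The kernel moves $x_T$ by $M_T$ and then draws a new backward trajectory.
\item The estimate is $W_1=\min(1/w,e^B)$, computed from an independent forward trajectory.
\end{itemize}
We accept the endpoint $x$ of the output with probability $e^{-(V(x)-V'(x))}$, and otherwise start again.

\begin{proposition}\label{prop:free}
On every problem in $\cU(B,R,\gamma)$, these inputs satisfy Assumptions~\ref{as:mix} and~\ref{as:est} with $C=36$, and $T\le840B\ell$. The resulting sampler is exact and has cost $O(B\ell/\gamma)$.
\end{proposition}

As an illustration, let $\pi\propto e^{-f}$ on $\mathbb R^d$. Suppose $f$ is $C^2$, $I\preceq\nabla^2f\preceq LI$, and the minimum of $f$ is $f(0)=0$. Take $\pi_0=N(0,I)$ and $V=f-|x|^2/2$. Then $B=d\log(eL)$ and $R=Ld$ are valid. Random-walk Metropolis with proposal variance $1/(Ld)$ has gap at least $c/(Ld)$ for every potential in this class, with $c$ absolute \citep[Theorem 1]{andrieu2024}. An exact draw therefore takes $O(Ld^2\log^2(eL))$ evaluations of $f$ on average.

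\section{Theoretical analysis}\label{sec:analysis}

\subsection{A lower bound for every target}\label{sec:lower}

One might expect good kernels to make exact sampling cheap. If $K_1(x,\cdot)=\pi$, for instance, a single kernel call gives an exact draw. The next theorem shows that a sampler cannot exploit this once it must also be exact for slightly worse kernels.

\begin{theorem}\label{thm:lower}
Let $\mu$ be any law on $[0,\infty)$, let $0<\gamma<\gamma_0\le1$, and take a sampler that is exact on $\cK(\mu,\gamma)$. Run it on a problem in this class whose kernels are $K_\beta=(1-\gamma_0)I+\gamma_0\pi^{(\beta)}$. Its expected numbers $\nref$ and $\nker$ of reference and kernel calls satisfy
\[
4\log\nref+\sqrt{21\,\gamma_0\,\nker}\ \ge\ \frac\Lambda2-12 .
\]
\end{theorem}

For example, take $\gamma=0.99$ and $\gamma_0=1$. Every kernel call then returns an independent exact draw, yet order $\Lambda^2$ calls are needed. Some term in $\nref$ is unavoidable, because rejection sampling makes no kernel calls.

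The proof attaches to each state a hidden sign, which survives a refreshment with probability $\lambda$. The promised gap allows only small $\lambda$. However, exactness to first order in a small tilt of the reference is an identity between power series in $\lambda$. This identity extends to $\lambda=1$, where the two signs are modes that the kernels never connect. A sampler can weigh such modes only by measuring their free energies along the whole path. The Cram\'er--Rao inequality then gives the cost $\Lambda^2$.

\subsection{Known normalizing constants}\label{sec:known}

\begin{theorem}\label{thm:known}
For every $\mu$ with $\Lambda\ge48$ and every $\gamma\le1/2$,
\[
\min\Big\{\frac{\Lambda^2}{2688\,\gamma},\ e^{\Lambda/32}\Big\}\ \le\ \Cost\big(\cK(\mu,\gamma)\big)\ \le\ O\Big(\frac{\Lambda^2}\gamma\Big).
\]
For every $\varepsilon\in(0,1)$, some black-box sampler has total variation error at most $\varepsilon$ and cost $O((\Lambda+\log(1/\varepsilon))/\gamma)$ on this class.
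\end{theorem}

The exact sampler here uses little of $\mu$. It needs only a grid of $O(\Lambda)$ levels whose neighbours overlap by at least $1/2$, and their normalizing constants within a factor of two. For constant $\gamma$, the order $\Lambda^2$ that \citet{biron2023} found for one effective draw is thus also the optimal order for one exact draw.

\subsection{Unknown normalizing constants}\label{sec:unknown}

\begin{theorem}\label{thm:unknown}
There is an absolute constant $c>0$ such that, for $1\le B\le R\le e^B$ and $\gamma\le1/2$,
\[
c\min\Big\{\frac{B\ell}\gamma,\ e^{c\sqrt{B\ell}}\Big\}\ \le\ \Cost\big(\cU(B,R,\gamma)\big)\ \le\ O\Big(\frac{B\ell}\gamma\Big).
\]
\end{theorem}

A particular problem may have $\Lambda^2$ much smaller than $B$. Without information on $Z(1)$, an exact sampler cannot in general benefit from this.

\begin{proposition}\label{prop:B}
Let $B\ge3$ and $\gamma\le1/2$. The subclass of $\cU(B,R,\gamma)$ with $\Lambda\le1$ has $\Cost$ at least $(B/16)\min(1/\gamma,e^{B/2})$.
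\end{proposition}

\section{Related work}

Exact sampling from regeneration goes back to \citet{asmussen1992}. \citet{blanchet2005} and \citet{flegal2012} implement it with Bernoulli factories, at infinite expected cost. \citet{lee2014} obtain cost $O(1/p)$ when every state reaches a known atom in one step with probability at least $p$. \citet{moller1999} and \citet{brooks2006} build exact samplers from ST, using bounds on the temperature moves that hold uniformly over states. Our assumptions involve only spectral gaps and overlaps. Coupling from the past \citep{propp1996} needs no mixing bound, but it needs a coupling of the transitions, which a black-box kernel does not supply.

The closest general result is that of \citet{gobel2024}. For a reversible chain on a finite set $\Omega$, they sample exactly in expected time $O(\gamma^{-1}\log(|\Omega|/\min\pi))$. They need only one kernel, but with small probability they compute with its whole transition matrix. Proposition~\ref{prop:free} uses kernels along a path and no enumeration. They also ask whether exact and approximate sampling differ in computational complexity. Theorem~\ref{thm:known} gives a polynomial separation in an oracle model, which does not settle that question.

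Quadratic dependence on the length of the path is familiar from the estimation of normalizing constants \citep{stefankovic2009,kolmogorov2018,syed2024}, and \citet{kolmogorov2018} proves a worst-case oracle lower bound for that task. Theorem~\ref{thm:lower} shows that exact sampling has this dependence even when there is no constant left to estimate.

Several ingredients adapt known ideas. The weight in Lemma~\ref{lem:branch} is a re-rooting argument of mass-transport type \citep{aldous2007}. The update of $W$ is the chain of accepted moves of an independence sampler \citep[see][]{douc2011}. Proposition~\ref{prop:C}(b) is a decomposition bound under overlap and persistence conditions like those of \citet{woodard2009}. The last step in the proof of Theorem~\ref{thm:lower} is the sequential Cram\'er--Rao argument of \citet{wolfowitz1947}.

\section{Discussion}

The inputs that make regenerative simulation automatic, together with a bound on mixing and crude bounds on the likelihood, also give exact draws. We found the optimal order of the cost, both with and without normalizing constants. The attempts of Algorithm~\ref{alg} are independent and can run in parallel. Their results must be read in a fixed order, since the running time of a tour is correlated with its output.

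These results have limits. The algorithms require reversible kernels and a valid bound on $\gamma$ or $C$. Their constants are large and have not been optimized, and we report no experiments. The lower bounds do not cover methods that couple transitions or use other structure of the state space.

Two questions remain. One is the optimal cost under partial information on the normalizing constants, between Theorems~\ref{thm:known} and~\ref{thm:unknown}. The other is whether the number of estimation runs in Corollary~\ref{cor:counting} can be reduced substantially.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:branch}}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
The operator $P$ is self-adjoint and $|\langle f,Pf\rangle|\le\langle|f|,P|f|\rangle$, so $\|P\|\le1-g$ and $(1+q)\|P\|<1$. An \emph{arm} at $s$ is one call from $s$ together with all its descendants. Its expected number of vertices is $\sum_{n\ge0}P((1+q)P)^n1(s)$. This function is in $L^2(m)$, so arms are almost surely finite for $m$-almost every $s$.

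The mean measure of the states from which calls are made has $m$-density
\[
(1+q)\sum_{n\ge0}((1+q)P)^n\kappa=(1+q)\big(I-(1+q)P\big)^{-1}(I-P)1 .
\]
For $|\lambda|\le1-g$ we have $(1+q)(1+\lambda)\le2$. Equivalently, $(1+q)(1-\lambda)\le2(1-(1+q)\lambda)$. By the spectral theorem, the density has norm at most $2\|1\|_m$. Cauchy--Schwarz gives the cost bound.

For $z\in[0,1]$, let $y_z(s):=\E[z^D;\text{ the arm is finite}]$, where $D$ is the number of deaths in an arm at $s$. Then $y_0=0$, and $y_1=1$ almost everywhere. Put $t_z:=1-q+2qy_z$, regarded also as a multiplication operator. This is the weight of a vertex on a marked line of descent. Either the vertex is not a fork, or it is a fork, one of its two arms carries the line, and the other arm is unrestricted.

Mark one death and sum over the length of the line leading to it. For $0<z<1$ this gives
\[
\partial_zy_z=\sum_{n\ge0}(Pt_z)^n\kappa .
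\]
Now let $f\ge0$ be bounded, and mark one fork of a whole tour. A finite tour with $k$ forks has $k+1$ deaths. Writing $s_v$ for the state at $v$, and using the symmetry of $P$,
\[
\int\kappa(s)\,\E_s\Big[z^{k+1}\sum_{v\text{ fork}}f(s_v)\Big]m(ds)
=q\sum_{n\ge0}\big\langle\kappa,(t_zP)^n(fy_z^2)\big\rangle_m
=q\,\big\langle\partial_zy_z,\,fy_z^2\big\rangle_m .
\]
Integrate over $z\in(0,1)$ by Tonelli's theorem. On the left, $z^{k+1}$ becomes $1/(k+2)$, so we obtain the integral of $f$ at the returned state. The right side becomes $(q/3)\,m\big(f\,(y_1^3-y_0^3)\big)=(q/3)\,m(f)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:random}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $U_i':=Z_iW_i'$ and $\cG:=\{W:\min_iU_i\ge1/2\}$. Define
\[
a_i(W):=\int\min(U_i,U_i')\,Q(dW'),\qquad m(dx,i,dW):=h_i\,a_i(W)\,\pi_i(dx)\,Q(dW).
\]
Since $\E U_i\le2$ and $Q(\cG)\ge1/2$,
\begin{equation}\label{eq:a}
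\tfrac12\min(U_i,\tfrac12)\le a_i(W)\le\min(U_i,2).
\end{equation}
Hence $a_i\ge1/4$ on $\cG$, and $1/8\le Q(a_i)\le2$. Also $a_i(W)\le4\min(U_i,U_i')$ whenever $W'\in\cG$.

\emph{Symmetry.} Start a step from $m$. After its first part, $(x,i,W,W')$ has measure $H_i\,\pi_0(dx)Q(dW)Q(dW')$. The second part is symmetric for this measure. The first part draws $W'$ from its conditional law, and the third discards it. So the step is an $m$-symmetric kernel $P$. Its death measure is
\[
\kappa m=\tfrac14\,1\{i=1\}\,\pi_0(dx)\,Q(dW)\int\min(1,H_1)\,Q(dW').
\]
An attempt therefore produces a root with distribution $4\kappa m$.

\emph{Gap.} For $f\in L^2(m)$, write $f_i^W:=f(\cdot,i,W)$ and $f_0^W:=0$. Then $4\langle f,(I-P)f\rangle_m=T_1+T_2$, where
\begin{align*}
T_1&=\sum_ih_i\int a_i\,\langle f_i^W,(I-K_i)f_i^W\rangle_{\pi_i}\,dQ+\sum_i\iiint(f_i^W-f_{i-1}^W)^2\min(H_i,H_{i-1})\,d\pi_0\,dQ\,dQ,\\
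T_2&=\frac12\sum_ih_i\iint\min(U_i,U_i')\,\|f_i^W-f_i^{W'}\|_{\pi_i}^2\,dQ\,dQ .
\end{align*}
If $W,W'\in\cG$, then $H_i\pi_0\ge\pi_i/2$ for $0\le i\le N$. Thus $T_1\ge\frac14\int_\cG\cD(f^W)\,dQ$. Since $\sum_ih_i\le2N$, Assumption~\ref{as:mix} gives
\[
\int_\cG\sum_ih_i\|f_i^W\|_{\pi_i}^2\,dQ\le8NC\,T_1 .
\]
Now compare each $W$ with an independent $W'\in\cG$, using $Q(\cG)\ge1/2$:
\begin{align*}
\|f\|_m^2&\le4\sum_ih_i\int Q(dW)\int_\cG Q(dW')\,a_i(W)\Big(\|f_i^W-f_i^{W'}\|_{\pi_i}^2+\|f_i^{W'}\|_{\pi_i}^2\Big)\\
&\le32\,T_2+64NC\,T_1\le256NC\,\langle f,(I-P)f\rangle_m .
\end{align*}

\emph{Output and cost.} Lemma~\ref{lem:branch} applies with $g=1/(256NC)$. An attempt returns a state with distribution $(4q/3)m$. At level $N$, the marginal of $x$ is $(4q/3)N\,Q(a_N)\,\pi_N$. So an attempt succeeds with probability at least $qN/6$, and the first success has law $\pi_N$.

A step makes $\chi=U_i/a_i(W)$ draws from $Q$ on average. By \eqref{eq:a},
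\[
\|1\|_m^2\le4N,\qquad\|\chi\|_m^2=\sum_ih_i\,\E\big[U_i^2/a_i\big]\le\sum_ih_i\,\E[2U_i+4U_i^2]\le40N .
\]
An attempt thus makes at most $2+8\sqrt{160}\,N\le104N$ draws on average. Wald's identity gives the total $624/q$. Each step makes at least one draw and at most one kernel call. The start of each attempt makes two draws and one reference call.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:C}]
(a) Regard $u$, with $u_0=0$, as a function of the ST state, and let $\bar u$ be its mean. Its Dirichlet form under ideal ST is at most $\cD(u)/(2(N+1))$. Its variance is at least
\[
\frac{\|u_j-\bar u\|_{\pi_j}^2+\bar u^2}{N+1}\ge\frac{\pi_j(u_j^2)}{2(N+1)} .
\]

(b) Fix a cell $A$ of positive mass. Put $c_i:=\pi_i(u_i\mid A)$, and
\[
X_i:=\int_A(u_i-c_i)^2d\pi_i,\qquad Y_i:=\int_A(u_i-u_{i-1})^2d(\pi_i\wedge\pi_{i-1}),
\]
so that $c_0=X_0=0$. Integrating $(c_i-c_{i-1})^2$ over $A$ against $\pi_i\wedge\pi_{i-1}$ gives, for $i\le j$,
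\[
\delta\,\pi_j(A)(c_i-c_{i-1})^2\le3(X_i+X_{i-1}+Y_i).
\]
Since $c_j^2\le N\sum_{i\le j}(c_i-c_{i-1})^2$,
\[
\int_Au_j^2\,d\pi_j=X_j+\pi_j(A)c_j^2\le\frac{6N}\delta\sum_{i\le j}(X_i+Y_i).
\]
Sum over $A$ and use the assumption on the kernels.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counting}]
Run the routine $n$ times, where $n$ is the least odd integer with $n\ge16B$. Take coordinatewise medians, project them onto $[e^{-B},1]$, and let $W$ be their reciprocals. By Hoeffding's inequality, more than half of the runs succeed, except with probability at most $e^{-n/8}\le e^{-2B}$. In that case every $U_i$ lies in $[2/3,3/2]$. In all cases $U_i\le e^B$. So $\E U_i^2\le9/4+1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proofs for Section~\ref{sec:free}}

\begin{lemma}\label{lem:trunc}
The kernel $K'_\beta$ is reversible for $e^{-\beta V'}\pi_0$, is positive semidefinite, and has gap at least $\gamma/20$. Hence each $M_k$ has norm at most $1/6$ on functions of mean zero.
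\end{lemma}

\begin{proof}
Let $m_1:=e^{-\beta V}\pi_0$ and $m_2:=e^{-\beta R}\pi_0$. Then $m':=e^{-\beta V'}\pi_0=m_1\vee m_2$. Apart from holding, $m'(dx)K'_\beta(x,dy)$ equals $\frac14m_1(dx)K_\beta(x,dy)+\frac14m_2(dx)\pi_0(dy)$, which is symmetric. The holding probability is at least $1/2$, so the kernel is positive semidefinite.

Let $c_j$ be the mean of $f$ under the normalization of $m_j$, and let $X:=m_1((f-c_1)^2)+m_2((f-c_2)^2)$. Then $\langle f,(I-K'_\beta)f\rangle_{m'}\ge\gamma X/4$. The set $\{V\le R\}$ carries at least half of $m_2$, and $m_2\le m_1$ on it. Therefore $m_2(1)(c_1-c_2)^2\le4X$, and
\[
m'((f-c_1)^2)\le X+m_2(1)(c_1-c_2)^2\le5X .
\]
This gives the gap. Finally, $(1-\gamma/20)^{40/\gamma}\le e^{-2}<1/6$.
\end{proof}

For the rest of this subsection, $Z$, $\bar V$ and $\pi_k:=\pi^{(\beta_k)}$ refer to the potential $V'\in[0,R]$. We still have $e^{-B}\le Z(\beta)\le1$. Put
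\[
\eta:=\tfrac1{40},\qquad\Delta_k:=\beta_k-\beta_{k-1},\qquad r_k:=\frac{d\pi_k}{d\pi_{k-1}},\qquad\rho_k:=\min(1/r_k,e^\eta).
\]
Let $G_k$ be the law of the backward trajectory from $x_k\sim\pi_k$. By reversibility and induction, its density with respect to the law of $(x_0,\dots,x_k)$ under $F$ is $\prod_{j\le k}r_j(x_{j-1})$. In particular, $G_T=G=wF/Z(1)$.

\begin{lemma}\label{lem:FK}
For all $k\le T$, $\ p_k:=\E_{G_k}\prod_{j\le k}\rho_j(x_{j-1})^3\le2$.
\end{lemma}

\begin{proof}
We have $\bar V\le R$ and $\beta\bar V(\beta)\le-\log Z(\beta)\le B$. Hence $\Delta_k\bar V(\beta_{k-1})\le\eta$, and Jensen's inequality gives $r_k\le Z(\beta_{k-1})/Z(\beta_k)\le e^\eta$.

Let $v_k:=\pi_{k-1}((r_k-1)^2)$ and $d_k:=\bar V(\beta_{k-1})-\bar V(\beta_k)\ge0$. Since $|r-1|\le\max(1,r)|\log r|$,
\[
v_k\le e^\eta\,\pi_{k-1}\big((r_k-1)\log r_k\big)=e^\eta\Delta_kd_k .
\]
Now $\sum_kd_k\le R$. Summation by parts gives $\sum_k\beta_{k-1}d_k\le\sum_k\Delta_k\bar V(\beta_k)\le B$. By the choice of schedule,
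\[
\sum_kv_k\le\eta e^\eta(1+1/20)<0.03 .
\]

For $0<r\le e^\eta$ and $\rho=\min(1/r,e^\eta)$, we have $|\rho-1|\le e^\eta|r-1|$. Moreover,
\[
|\rho^2-1|\le3|r-1|,\qquad|\rho^3-1|\le5|r-1|,\qquad\rho^2\le1-2(r-1)+5(r-1)^2 .
\]
The last inequality follows from Taylor's theorem for $r\ge e^{-\eta}$. It extends to smaller $r$, where the left side is constant and the right side is decreasing in $r$.

Define $f_0:=1$ and $f_k:=M_k(\rho_k^3f_{k-1})$, so that $p_k=\pi_k(f_k)$. Let $s_k$ be the standard deviation of $f_k$ under $\pi_k$. Using $r_k\rho_k\le1$ and Lemma~\ref{lem:trunc},
\begin{align*}
p_k&\le\pi_{k-1}(\rho_k^2f_{k-1})\le(1+5v_k)p_{k-1}+3\sqrt{v_k}\,s_{k-1},\\
s_k&\le\tfrac16\|\rho_k^3f_{k-1}-p_{k-1}\|_{\pi_k}\le\tfrac16e^{\eta/2}\big(e^{3\eta}s_{k-1}+5\sqrt{v_k}\,p_{k-1}\big)\le\tfrac14s_{k-1}+\sqrt{v_k}\,p_{k-1}.
\end{align*}
Let $p_k^*:=\max_{j\le k}p_j$. Iterate the second inequality from $s_0=0$ and substitute it in the first:
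\[
p_k^*\le p_{k-1}^*\Big(1+5v_k+3\sum_{j<k}4^{j-k+1}\sqrt{v_jv_k}\Big).
\]
By Cauchy--Schwarz, $\sum_k\sum_{j<k}4^{j-k+1}\sqrt{v_jv_k}\le\frac43\sum_kv_k$. Hence $p_T^*\le\exp(9\sum_kv_k)\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The schedule takes at most $800B+1$ steps to reach $\min(1,20B/R)$. It then needs at most $820B\log(R/B)+1$ further steps. So $T\le840B\ell\le1680B^2\le e^{8B}$.

Let $S_k:=\{\beta_kV'\le20B\}$ and $E_k:=\{x_j\in S_j\text{ for all }j<k\}$. Then $\pi_k(S_k^c)\le e^{-19B}$. On $S_{k-1}$ we have $\Delta_kV'\le\eta$, so $\rho_k=1/r_k$ there. By H\"older's inequality and Lemma~\ref{lem:FK},
\[
F(E_k\setminus E_{k+1})\le\E_{G_k}\Big[\prod_{j\le k}\rho_j(x_{j-1});\ x_k\notin S_k\Big]\le2^{1/3}e^{-38B/3}.
\]
Summing over $k<T$ gives $F(E_T^c)\le e^{-4B}$. Writing $Z=Z(1)$, we also have
\begin{equation}\label{eq:neg}
\E_F[(Z/w)^2;E_T]=\E_G[(Z/w)^3;E_T]\le2 .
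\end{equation}

The estimate satisfies $U_1=Z\min(1/w,e^B)\le e^B$, so $\E U_1^2\le2+e^{2B}e^{-4B}\le4$. Since $\E_Fw=Z$ and $Ze^B\ge1$, Markov's inequality gives $\Pr(U_1\ge1/2)\ge F(w\le2Z)\ge1/2$. This proves Assumption~\ref{as:est}.

By \eqref{eq:neg}, $F(w\ge Z/2)\ge1/2-e^{-4}\ge2/5$. So $F\wedge G$ has mass at least $1/5$. The kernel on trajectories is $G$-reversible and acts as $f\mapsto M_T\,\E_G[f\mid x_T]$, so its gap is at least $5/6$. Proposition~\ref{prop:C}(b), with a single cell, gives $C=36$.

By Theorem~\ref{thm:main}, an exact draw from $G$ uses $O(1)$ trajectories on average. Each trajectory takes $O(T/\gamma)$ calls. The endpoint has law $\pi'$, and the final rejection step converts this to $\pi$. That step accepts with probability at least $\pi'(V\le R)\ge\pi_0(V\le R)\ge1/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

The path $\beta\mapsto\pi^{(\beta)}$ is uniformly continuous in total variation. Set $b_0:=0$, and let $b_j$ be the first point after $b_{j-1}$ whose distribution is at distance $1/2$ from $\pi^{(b_{j-1})}$. This defines finitely many points $b_0<\dots<b_J\le1$, which depend only on $\mu$.

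\begin{lemma}\label{lem:grid}
We have $J/2\le\Lambda\le2(J+1)$. There is a bounded function $u$ such that
\[
\pi(u)\ge J-3,\qquad\pi_0(e^{u/4})\le7,\qquad\sup_\beta\Var_{\pi^{(\beta)}}(u)\le21 .
\]
\end{lemma}

\begin{proof}
Let $p_\beta:=e^{-\beta V}/Z(\beta)$. An interval $[a,b]$ contributes $\frac12\pi_0\big(\int_a^b|\partial_\beta p_\beta|\,d\beta\big)$ to $\Lambda$. This is at least the distance $\tau$ between $\pi^{(a)}$ and $\pi^{(b)}$, which gives $\Lambda\ge J/2$.

For each $x$, the function $\beta\mapsto p_\beta(x)$ is log-concave, hence unimodal. So the contribution of $[a,b]$ equals $\pi_0(\max_{\beta\in[a,b]}p_\beta)-1$. For $\beta=(1-t)a+tb$,
\[
p_\beta=\frac{p_a^{1-t}p_b^t}{\pi_0(p_a^{1-t}p_b^t)}\le\frac{\max(p_a,p_b)}{1-\tau}.
\]
The contribution is thus at most $(1+\tau)/(1-\tau)-1$, which is at most $2$ when $\tau\le1/2$. This gives $\Lambda\le2(J+1)$.

Define $u(x):=\#\{1\le j\le J:V(x)\le\bar V(b_j)\}$. Fix $\beta$ and let $i:=\max\{j:b_j\le\beta\}$. For $j=i+1+k\le J$ with $k\ge0$, Chernoff's bound gives
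\[
\pi^{(\beta)}(u\ge j)=\pi^{(\beta)}\big(V\le\bar V(b_j)\big)\le\exp\Big(-\int_\beta^{b_j}\big(\bar V(s)-\bar V(b_j)\big)\,ds\Big).
\]
The range of integration contains $k$ intervals $[b_{l-1},b_l]$. Each contributes at least
\[
\int_{b_{l-1}}^{b_l}\big(\bar V(s)-\bar V(b_l)\big)\,ds=\mathrm{KL}\big(\pi^{(b_l)}\,\|\,\pi^{(b_{l-1})}\big)\ge\tfrac12 ,
\]
by Pinsker's inequality. So $\pi^{(\beta)}(u\ge i+1+k)\le e^{-k/2}$. For $j=i-k\ge1$, the same argument gives
\[
\pi^{(\beta)}(u\le i-1-k)=\pi^{(\beta)}\big(V>\bar V(b_j)\big)\le\exp\Big(-\int_{b_j}^\beta\big(\bar V(b_j)-\bar V(s)\big)\,ds\Big)\le e^{-k/2}.
\]
Summing these tails over $k\ge0$ yields
\begin{gather*}
\pi^{(\beta)}((u-i)^2)\le2\sum_k(2k+1)e^{-k/2}\le21,\qquad\pi(u)\ge J-\sum_ke^{-k/2}\ge J-3,\\
\pi_0(e^{u/4})\le1+\sum_ke^{(k+1)/4}e^{-k/2}\le7 .\qedhere
\end{gather*}
\end{proof}

The next lemma justifies differentiating at a stopping time that has only a finite mean.

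\begin{lemma}\label{lem:score}
Let $\Pr_\theta$ be laws of a sequence of observations. Suppose the conditional likelihood ratio of the $k$-th observation with respect to $\Pr_0$ is $1+\theta\zeta_k+O(\theta^2)$, where $\zeta_k$ and the implied constant are uniformly bounded. Let $n$ be a stopping time with $\E_0n<\infty$, and let $Y$ be bounded and determined by time $n$. Then
\[
\E_\theta[Y;n<\infty]=\E_0Y+\theta\,\E_0\Big[Y\sum_{k\le n}\zeta_k\Big]+o(\theta).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_k$ be the likelihood ratio martingale, so the left side is $\E_0[Y\mathcal L_n]$. Let $\tau$ be the first time that $\mathcal L_k>2$. Up to time $\tau$, the increments are bounded by $c|\theta|$ for a constant $c$. Hence $\E_0(\mathcal L_{n\wedge\tau}-1)^2\le c^2\theta^2\E_0n$. So $(\mathcal L_{n\wedge\tau}-1)/\theta$ is bounded in $L^2$. It converges almost surely to $\sum_{k\le n}\zeta_k$, and therefore also in $L^1$.

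For small $\theta$ we have $\mathcal L_\tau\le3$. Optional stopping for a nonnegative martingale then gives
\[
\E_0|\mathcal L_n-\mathcal L_{n\wedge\tau}|\le2\,\E_0[\mathcal L_\tau;\tau<n]\le6\Pr\nolimits_0(\tau<n)\le6c^2\theta^2\E_0n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\nref$ and $\nker$ are finite. Let $u$ be as in Lemma~\ref{lem:grid}, and put $\bar u(\beta):=\pi^{(\beta)}(u)$.

\emph{A family of problems.} Add a sign $\sigma\in\{-1,1\}$ to the state, with $V(x,\sigma):=V(x)$. For small $\theta$, take the reference $\frac12(1+\theta\sigma u(x))\pi_0(dx)$. The law of $V$ is still $\mu$, and the tempered distributions are
\[
\pi_\theta^{(\beta)}(dx,\sigma)=\tfrac12\big(1+\theta\sigma u(x)\big)\pi^{(\beta)}(dx).
\]
For $\lambda\in[0,1]$, define the kernel at $\beta$ as follows. With probability $1-\gamma_0$, it holds. With probability $\gamma_0\lambda$, it keeps $\sigma$ and draws $x$ from $\pi_\theta^{(\beta)}(\cdot\mid\sigma)$. With probability $\gamma_0(1-\lambda)$, it draws $(x,\sigma)$ from $\pi_\theta^{(\beta)}$. This kernel is reversible and has gap at least $\gamma_0(1-\lambda)$. The problem therefore belongs to $\cK(\mu,\gamma)$ whenever $\lambda\le\lambda_0:=1-\gamma/\gamma_0$. Note that $\lambda_0>0$.

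Record a run as a forest. A reference call creates a root $v$, with $\beta_v:=0$. A kernel call at $\beta$ that does not hold creates a child $v$ of its input, with $\beta_v:=\beta$. A call that holds returns its input vertex. Call a vertex \emph{fresh} if it is a root or both its coordinates were redrawn. Let $o$ be the output vertex. Exactness gives
\begin{equation}\label{eq:exact}
\E_{\theta,\lambda}[\sigma_o]=\theta\,\bar u(1),\qquad0\le\lambda\le\lambda_0 .
\end{equation}

\emph{Differentiation in $\theta$.} Include the signs and the types of the moves among the observations. Relative to $\theta=0$, a fresh vertex has likelihood ratio $1+\theta\sigma_vu(x_v)$. Any other vertex has ratio $(1+\theta\sigma_vu(x_v))/(1+\theta\sigma_v\bar u(\beta_v))$.

At $\theta=0$, the joint law of the forest, the labels $(x_v,\beta_v)$, the vertex $o$ and the numbers of calls does not depend on $\lambda$. It is their law on the problem in the statement, and we write $\E$ for its expectation. Put $\xi_v:=u(x_v)-\bar u(\beta_v)$. Lemma~\ref{lem:score} and \eqref{eq:exact} give
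\[
\bar u(1)=\E_{0,\lambda}\Big[\sigma_o\sum_v\sigma_v\xi_v+\sigma_o\sum_{v\text{ fresh}}\sigma_v\bar u(\beta_v)\Big],\qquad0\le\lambda\le\lambda_0 .
\]
Condition on the labelled forest and on $o$. Each non-root vertex independently inherits the sign of its parent with probability $\lambda$. This divides the forest into clusters with independent uniform signs, and each cluster contains exactly one fresh vertex.

Let $\mathcal T$ be the tree containing $o$, with graph distance $d$. Let $o=o_0,o_1,\dots,o_D$ be the path from $o$ to its root. Averaging over signs and clusters gives
\begin{equation}\label{eq:series}
\bar u(1)=\E\Big[\sum_{v\in\mathcal T}\lambda^{d(v,o)}\xi_v+\sum_{j<D}(1-\lambda)\lambda^j\,\bar u(\beta_{o_j})+\lambda^D\bar u(0)\Big].
\end{equation}

\emph{Continuation in $\lambda$.} The function $u$ is bounded, and the forest has finite expected size. So the right side of \eqref{eq:series} is a power series in $\lambda$ with absolutely summable coefficients. It is constant on $[0,\lambda_0]$, and hence on $[0,1]$. At $\lambda=1$ we obtain
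\begin{equation}\label{eq:one}
\pi(u)=\E\,u(x_{o_D})+\E\sum_{v\in\mathcal T,\ v\ne o_D}\xi_v .
\end{equation}

\emph{The two terms.} By Jensen's inequality and Wald's identity,
\[
\exp\big(\tfrac14\E\,u(x_{o_D})\big)\le\E\sum_{v\text{ root}}e^{u(x_v)/4}\le7\,\nref .
\]
For the second term, give each tree an independent uniform sign, and let $\sigma_v$ be the sign of the tree containing $v$. The term equals $\E[\sigma_oS]$, where $S:=\sum_{v\text{ not a root}}\sigma_v\xi_v$. This sum is a stopped martingale, and each kernel call adds at most $21\gamma_0$ to its conditional variance. Thus $\E[\sigma_oS]\le(\E S^2)^{1/2}\le\sqrt{21\gamma_0\nker}$.

Finally, $\pi(u)\ge J-3\ge\Lambda/2-4$ and $4\log7<8$. Substituting in \eqref{eq:one} completes the proof.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:known} and~\ref{sec:unknown}}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
\emph{Lower bound.} Apply Theorem~\ref{thm:lower} with $\gamma_0=2\gamma$. Since $\Lambda\ge48$, the cost $n$ satisfies $4\log n+\sqrt{42\gamma n}\ge\Lambda/4$. One of the two terms is at least $\Lambda/8$.

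\emph{Exact sampler.} Use the grid $\{b_0,\dots,b_J\}\cup\{1\}$. By Lemma~\ref{lem:grid} it has $N\le2\Lambda+1$, and neighbouring levels overlap by at least $1/2$. Proposition~\ref{prop:C}(b), with a single cell, gives $C=12N/\gamma$. Any deterministic $W$ with $1/2\le Z(\beta_i)W_i\le2$ satisfies Assumption~\ref{as:est}. Theorem~\ref{thm:main} gives cost $O(N^2/\gamma)$.

\emph{Approximate sampler.} Use the same grid, with $\pi_i:=\pi^{(\beta_i)}$. Let $M_0$ be a reference call, and let $M_i:=((I+K_{\beta_i})/2)^{\lceil8/\gamma\rceil}$ for $i\ge1$. Each has norm at most $1/50$ on functions of mean zero. Start from $\pi_0$. At level $i<N$, a \emph{round} applies $M_i$ and then moves up with probability $\alpha:=\min(1,d\pi_{i+1}/d\pi_i)$.

Suppose the state enters level $i$ with a $\pi_i$-density $f_0$ satisfying $\|f_0\|_{\pi_i}\le2$. After $j$ failed rounds it has sub-probability density $f_j$, where $f_{j+1}=(1-\alpha)M_if_j$. Since $\pi_i(\alpha)\ge1/2$,
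\[
\|f_{j+1}\|\le(2^{-1/2}+1/50)\|f_j\|\le\tfrac34\|f_j\| .
\]
The expected number of rounds is therefore $\sum_j\pi_i(f_j)\le\sum_j\|f_j\|\le8$.

The state leaves with law $\alpha\varphi\,\pi_i$, where $\varphi:=\sum_jM_if_j$. We can write $\varphi=c+\psi$, with $c\ge0$ constant and $\|\psi\|\le0.16$. The total mass is $1$, so $c\,\pi_i(\alpha)\le1.16$. Since $\alpha\pi_i\le\pi_{i+1}$, the $\pi_{i+1}$-density of this law has norm at most
\[
\pi_i(\alpha\varphi^2)^{1/2}\le1.16\sqrt2+0.16\le2 .
\]
By induction, level $N$ is reached at cost $O(N/\gamma)$, with a density of norm at most $2$. A further $\lceil2\log(1/\varepsilon)/\gamma\rceil$ lazy steps at $\beta=1$ reduce the total variation error to at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The upper bound is Proposition~\ref{prop:free}. For the lower bound, let $\mu$ be the Gamma law with shape $a:=B/(2\ell)\ge1/4$ and scale $s:=R/B\ge1$. Note that $\ell/2\le\log(1+s)\le\ell$. We have $Z(1)=(1+s)^{-a}\ge e^{-B}$ and $\pi_0(V)=as\le R/2$. So $\cK(\mu,\gamma)\subset\cU(B,R,\gamma)$.

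Under $\pi^{(\beta)}$, the variable $V$ is Gamma with shape $a$ and scale $s/(1+\beta s)$. At scale $1$, its mean absolute deviation is $2a^ae^{-a}/\Gamma(a)$. Stirling's bound shows that this is at least $\sqrt{2a/\pi}\,e^{-1/(12a)}\ge\sqrt a/2$. Hence
\[
\Lambda\ge\tfrac14\sqrt a\,\log(1+s)\ge\sqrt{B\ell}/12 .
\]
If $\sqrt{B\ell}\ge576$, the claim follows from Theorem~\ref{thm:known}. Otherwise it holds for small $c$, because every sampler makes at least one call.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Consider two problems, both with kernels $(1-\gamma)I+\gamma\pi^{(\beta)}$. In the first, $V\equiv B$. In the second, $V=0$ with reference probability $e^{-B/2}$, and $V=B$ otherwise. Both belong to $\cU(B,R,\gamma)$ and have $\Lambda\le1$.

Let $n$ be the cost of an exact sampler on the first problem. With probability at least $1/2$, it stops there within $2n$ calls. Put $p:=\max(\gamma,e^{-B/2})\le1/2$. On the second problem, as long as only the value $B$ has been seen, each call returns that value with probability at least $1-p\ge e^{-2p}$. So the output has $V=B$ with probability at least $\frac12e^{-4pn}$. But $\pi(V=B)\le e^{-B/2}$. Hence $4pn\ge B/2-\log2\ge B/4$.
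\end{proof}

\end{document}
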